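# Dimension-Free Discretizations of Entropic Optimal Transport Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport between continuous distributions is usually computed on $m$ samples from each marginal, with an error of order $m^{-1/2}$. Optimized point sets do better in fixed dimension, but their guarantees deteriorate as the dimension grows. We show that a polynomial gain persists in every dimension. For the cost $|x-y|^2/2$ on the Euclidean unit ball and a fixed regularization $\lambda>2/\pi$, a randomized polynomial-time algorithm replaces each marginal by $m$ equally weighted points. From these, the optimal value and the density of the plan are recovered with error $O(m^{-3/4}\log^3m)$, where the constant depends only on $\lambda$. The points depend on neither $\lambda$ nor the other marginal.

The exponent $3/4$ is the best dimension-free exponent for $m$-point probability measures on the ball that must serve every second marginal. Selecting and reweighting points of the support cannot improve on $1/2$. For smaller $\lambda$ we show that the best exponent is $1/2+\Theta(\lambda)$, without determining it exactly.

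## 1. Introduction

Optimal transport (OT) compares two distributions through their cheapest coupling. Its entropy-regularized version (EOT) is solved on finite spaces by Sinkhorn scaling (Cuturi, 2013). A continuous problem must first be discretized, and with $m$ points per marginal the cost matrix has $m^2$ entries. The number of points is therefore the resource to economize.

The usual discretization is i.i.d. sampling. At fixed regularization its error is of order $m^{-1/2}$ (Genevay et al., 2019; Mena & Niles-Weed, 2019). On a bounded set, the constant can be taken independent of the dimension $d$ (Rigollet & Stromme, 2025). Leung et al. (2026) study the joint dependence on the sample size and the regularization.

Wang et al. (2021) proposed to optimize the locations and weights of the points, separately for each marginal; see also Claici et al. (2018). In their low-dimensional experiments, a few optimized points matched many more samples. The theory available for such gains depends on the dimension. Kokot & Luedtke (2025) compress $n$ samples to slightly more than $\log^dn$ points without asymptotic loss in Sinkhorn divergence. Discrepancy methods approximate Gaussian kernel averages with error about $\sqrt d/m$ (Phillips & Tai, 2020; see also Karnin & Liberty, 2019; Dwivedi & Mackey, 2024), and they can exploit approximately low rank (Carrell et al., 2025). To our knowledge, no discretization of EOT was known to improve on the exponent $1/2$ uniformly over dimensions and distributions.

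We construct one for the quadratic cost on the unit ball, and show that its exponent is optimal when $\lambda>2/\pi$. In Sec. 2, we formulate the problem and state the results. In Sec. 3, we reduce the error in the plan to the integration of exponentials against each marginal. Sec. 4 gives the algorithm, which repeatedly halves a sample and moves the survivors. Sec. 5 gives the lower bounds. In Sec. 6, we discuss complexity and compare with sampling and quantization. Proofs are in the appendices.

## 2. Optimal Discretizations

Let $B$ be the closed unit ball of $\mathbb R^d$ and $c(x,y)=|x-y|^2/2$. For $\mu,\nu\in\mathcal P(B)$ and $\lambda>0$, set
$$
\mathrm{OT}_\lambda(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\ \langle c,\gamma\rangle+\lambda\,\mathrm{KL}(\gamma\,\|\,\mu\otimes\nu).
$$
The minimizer $\gamma_\lambda(\mu,\nu)$ is characterized by the form of its density with respect to $\mu\otimes\nu$ (Nutz, 2021):
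$$
q_{\mu,\nu}(x,y)=\frac{e^{\langle x,y\rangle/\lambda}}{a(x)b(y)},\qquad
a(x)=\int\frac{e^{\langle x,y\rangle/\lambda}}{b(y)}\,d\nu(y),\qquad
b(y)=\int\frac{e^{\langle x,y\rangle/\lambda}}{a(x)}\,d\mu(x).\tag{1}
$$
The optimal value is
$$
\mathrm{OT}_\lambda(\mu,\nu)=\int\big(\tfrac12|x|^2-\lambda\log a\big)\,d\mu+\int\big(\tfrac12|y|^2-\lambda\log b\big)\,d\nu.\tag{2}
$$
Equations (1) determine $q_{\mu,\nu}$ on all of $B\times B$. For discrete marginals, $a$ and $b$ are finite sums given by the output of Sinkhorn scaling. A discrete solution can thus be compared with the continuous one at every pair $(x,y)$.

A discretization $\mu_m$ built from $\mu$ alone should work for every $\nu$. We measure its errors in the value and in the plan by
$$
\begin{aligned}
\Delta^{\rm val}_\lambda(\mu,\mu_m)&=\sup_{\nu\in\mathcal P(B)}|\mathrm{OT}_\lambda(\mu,\nu)-\mathrm{OT}_\lambda(\mu_m,\nu)|,\\
\Delta^{\rm plan}_\lambda(\mu,\mu_m)&=\sup_{\nu\in\mathcal P(B)}\|q_{\mu,\nu}-q_{\mu_m,\nu}\|_{L^1(\mu\otimes\nu)}.
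\end{aligned}
$$
Every statement about $\Delta_\lambda$ below holds for both. Let $\mathcal P_m(B)$ be the set of probability measures on $B$ with at most $m$ atoms, where $m\ge2$ throughout. The best dimension-free error is
$$
E_\lambda(m)=\sup_{d\ge1}\ \sup_{\mu\in\mathcal P(B)}\ \inf_{\mu_m\in\mathcal P_m(B)}\Delta_\lambda(\mu,\mu_m).
$$

**Theorem 2.1.** *Algorithm 1 turns fewer than $2m^2$ samples from any $\mu\in\mathcal P(B)$ into a measure $\mu_m=\frac1m\sum_{i=1}^m\delta_{x_i}$ on $B$. It succeeds with probability at least $0.99$, and a successful run has the following property.*

*Let $\lambda>0$ and $\beta\in[0,1]$ with $\beta<\pi\lambda/2$. Let $\nu\in\mathcal P(B)$, and let $\nu'$ be either $\nu$ or the output $\nu_m$ of a successful run on $\nu$. Then each of*
$$
|\mathrm{OT}_\lambda(\mu,\nu)-\mathrm{OT}_\lambda(\mu_m,\nu')|,\qquad
|\langle c,\gamma_\lambda(\mu,\nu)-\gamma_\lambda(\mu_m,\nu')\rangle|,\qquad
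\sup_{B\times B}|q_{\mu,\nu}-q_{\mu_m,\nu'}|\tag{3}
$$
*is at most $C(\lambda,\beta)\,m^{-1/2-\beta/4}\log^3m$.*

**Theorem 2.2.** *For every $\lambda>0$ there is $c_\lambda>0$ such that, for all $m\ge2$,*
$$
E_\lambda(m)\ge c_\lambda\max\big\{m^{-3/4}\log^{-5}m,\ \ m^{-1/2-11\lambda}\big\}.
$$

For $\lambda>2/\pi$ we may take $\beta=1$, and obtain
$$
c_\lambda\,m^{-3/4}\log^{-5}m\ \le\ E_\lambda(m)\ \le\ C_\lambda\,m^{-3/4}\log^3m .
$$
For every $\lambda>0$, the best possible gain over the exponent $1/2$ lies between $\min\{1/4,\pi\lambda/8\}$ and $\min\{1/4,11\lambda\}$.

We write $A\lesssim A'$ for $A\le CA'$. The constant never depends on the dimension, the measures or the number of points.

## 3. Reduction to Exponential Moments

We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. For $\tau>0$ and $\varphi:B\to\mathbb C$, define
$$
\|\varphi\|_\tau=\inf\Big\{\int e^{2|\operatorname{Re}\zeta|+\tau|\operatorname{Im}\zeta|}\,d|\rho|(\zeta)\ :\ \varphi(x)=\int e^{\langle\zeta,x\rangle}d\rho(\zeta)\text{ on }B\Big\},
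$$
where $\rho$ ranges over complex measures on $\mathbb C^d$. This norm dominates the supremum norm. Convolving the representing measures gives $\|\varphi\psi\|_\tau\le\|\varphi\|_\tau\|\psi\|_\tau$.

The functions $a$ and $b$ are mixtures of exponentials, but (1) and (2) involve their reciprocals and logarithms. We need a version of Wiener's inversion lemma whose constant does not depend on $d$.

**Proposition 3.1.** *Let $0<\tau<\pi\lambda/2$, $g\in\mathcal P(B)$ and $u(x)=\int e^{\langle x,y\rangle/\lambda}dg(y)$. Then*
$$
\|1/u\|_\tau+\|\log u\|_\tau\le C(\lambda,\tau).
$$

It follows that the two marginals can be discretized separately.

**Proposition 3.2.** *Let $0<\tau<\pi\lambda/2$ and $\mu,\mu_m,\nu,\nu'\in\mathcal P(B)$. Suppose that both $\sigma=\mu-\mu_m$ and $\sigma=\nu-\nu'$ satisfy*
$$
\Big|\int|x|^2d\sigma\Big|\le\varepsilon,\qquad\Big|\int\varphi\,d\sigma\Big|\le\varepsilon\|\varphi\|_\tau\quad\text{whenever }\|\varphi\|_\tau<\infty.
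$$
*Then the three quantities in (3) are at most $C(\lambda,\tau)\,\varepsilon$.*

## 4. The Discretization Algorithm

We use the feature map
$$
\Phi(x)=\bigoplus_{k\ge0}\frac{x^{\otimes k}}{\sqrt{(k+1)(k+2)}},
$$
which satisfies $|\Phi(x)|\le1$ on $B$. Exponentials are linear in these features:
$$
e^{\langle\zeta,x\rangle}=\langle\omega_\zeta,\Phi(x)\rangle,\qquad
\omega_\zeta=\bigoplus_{k\ge0}\frac{\sqrt{(k+1)(k+2)}}{k!}\,\zeta^{\otimes k},\qquad
|\omega_\zeta|\le(2+|\zeta|)e^{|\zeta|}.\tag{4}
$$

Call a random vector $Z$ *subgaussian* if $\mathbb Ee^{\langle h,Z\rangle}\le e^{C|h|^2}$ for all $h$, with an absolute constant $C$. Given vectors $w_j$ of norm at most one, the *Gram–Schmidt walk* draws signs $\epsilon_j\in\{\pm1\}$ in polynomial time such that $\sum_j\epsilon_jw_j$ is subgaussian (Bansal et al., 2019).

Repeated halving with balanced signs is the method of the discrepancy and kernel thinning papers cited in Sec. 1. Appending the basis vectors $e_i\in\mathbb R^n$, so that the signs themselves are subgaussian, follows Harshaw et al. (2024). The new part is the split in step 1 and the shift in steps 3 and 4.

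> **Algorithm 1: Halve and Shift**
>
> **input:** a sampler for $\mu$, and the size $m$.
>
> **initialize:** draw $n=2^Jm$ independent points $x_i\sim\mu$, where $m\le2^J<2m$.
>
> **while** $n>m$ **do**
>
> 1. Set $\theta=\sqrt n$. Let $P$ project onto the eigenvectors of $\sum_ix_ix_i^T$ with eigenvalue larger than $\theta$. Set $p_i=Px_i$, $z_i=x_i-p_i$ and $\Phi_i=\Phi(p_i)$.
> 2. Set $w_i=(e_i,\ \Phi_i,\ z_i\otimes\Phi_i,\ |x_i|^2)$. Run the Gram–Schmidt walk on the vectors $(w_{2j}-w_{2j-1})/4$. Set $\eta_{2j}=\epsilon_j$ and $\eta_{2j-1}=-\epsilon_j$.
> 3. Set $M=\sum_i\eta_i\,z_i\otimes\Phi_i$, $\ A=\theta I+\sum_i|z_i|^2\,\Phi_i\otimes\Phi_i$, and $v_i=|z_i|^2MA^{-1}\Phi_i$.
> 4. Set $x_i'=p_i+|z_i|\,\dfrac{z_i-v_i}{|z_i-v_i|}$, or $x_i'=x_i$ if $z_i=v_i$.
> 5. Keep the points $x_i'$ with $\eta_i=1$, and set $n\leftarrow n/2$.
>
> **output:** the uniform measure $\mu_m$ on the remaining points.

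Here $z\otimes\Phi$ is the operator $h\mapsto\langle\Phi,h\rangle z$. Since $Pv_i=0$, step 4 preserves the norm of each point, so all points stay in $B$.

To see where the exponent comes from, suppose $P$ keeps $r$ principal directions. Expand $e^{\langle\zeta,x_i\rangle}$ in powers of the remaining component $z_i$.

- The constant term depends on $r$ coordinates. The walk balances it with error about $\sqrt r/n$.
- The terms of degree at least two fluctuate by about $1/\sqrt{rn}$, because $z_i$ has second moment at most $1/r$ in every direction.
- The linear term may be of order $n^{-1/2}$ for every choice of signs. The shift $v_i$ is a ridge regression that cancels most of it.

The first two errors agree at $r=\sqrt n$, where both equal $n^{-3/4}$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $d$ and $\mu\in\mathcal P(B)$, the following holds with probability at least $0.99$. For all $\zeta\in\mathbb C^d$,*
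$$
\Big|\int e^{\langle\zeta,x\rangle}d(\mu-\mu_m)\Big|\le C\log^3m\ (1+|\zeta|)^4e^{|\operatorname{Re}\zeta|}\min\big\{m^{-1/2},\ e^{|\operatorname{Im}\zeta|}m^{-3/4}\big\},\tag{5}
$$
*and $\big|\int|x|^2d(\mu-\mu_m)\big|\le Cm^{-3/4}$.*

We call a run *successful* when these bounds hold.

**Proof of Theorem 2.1.** Choose $\tau$ with $\beta<\tau<\pi\lambda/2$. The minimum in (5) is at most $e^{\beta|\operatorname{Im}\zeta|}m^{-1/2-\beta/4}$, and
$$
(1+|\zeta|)^4e^{|\operatorname{Re}\zeta|+\beta|\operatorname{Im}\zeta|}\le C(\tau,\beta)\,e^{2|\operatorname{Re}\zeta|+\tau|\operatorname{Im}\zeta|}.
$$
Integrating (5) against $|\rho|$ gives the hypothesis of Proposition 3.2 with $\varepsilon\lesssim m^{-1/2-\beta/4}\log^3m$. ∎

## 5. Limits of Improvement

Targets with only two atoms already force a good discretization to reproduce the characteristic function and the low moments of $\mu$. Write $\sigma=\mu-\mu_m$, and
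$$
\hat\sigma(\xi)=\int e^{i\langle\xi,x\rangle}d\sigma,\qquad
D_4(\sigma)=\max_{1\le k\le4}\ \sup_{|h|=1}\Big|\int\langle h,x\rangle^kd\sigma\Big|.
$$

**Proposition 5.1.** *If $\Delta_\lambda(\mu,\mu_m)\le\varepsilon$ with $0<\varepsilon\le1/2$, then for all $\xi\in\mathbb R^d$,*
$$
|\hat\sigma(\xi)|\le C_\lambda(1+|\xi|)\,e^{\pi\lambda|\xi|/2}\,\varepsilon\log(1/\varepsilon),\qquad
D_4(\sigma)\le C_\lambda\,\varepsilon\log^5(1/\varepsilon).
$$

### 5.1. On a Weighted Bipartite Graph

The first example is carried by the points $(e_j,e_l)/\sqrt2\in\mathbb R^r\times\mathbb R^r$, one for each edge of a complete bipartite graph. The edge weights are chosen at random and $r$ is a large multiple of $\sqrt m$. Many polynomials of degree four have zero gradient at all these points, so small shifts cannot repair their integrals.

**Proposition 5.2.** *For every $m\ge2$ there are $d\lesssim\sqrt m$ and $\mu\in\mathcal P(B)$ such that $D_4(\mu-\mu_m)\gtrsim m^{-3/4}$ for all $\mu_m\in\mathcal P_m(B)$.*

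Cauchy's formula applied to (5) bounds the error in every $k$-th directional moment by $Ck!\,m^{-3/4}\log^3m$. So, independently of transport, $3/4$ is the optimal dimension-free exponent for matching moments up to any fixed order $k\ge4$ by a measure in $\mathcal P_m(B)$.

### 5.2. On the Ball

The second example shows that the gain must vanish as $\lambda\to0$.

**Proposition 5.3.** *Let $d=\lceil\log12m\rceil$ and let $\mu$ be uniform on $B$. For every $\mu_m\in\mathcal P_m(B)$ there is $\xi$ with $|\xi|\le6.6\,d$ and $|\hat\sigma(\xi)|\ge(2m)^{-1/2}$.*

**Proof of Theorem 2.2.** If $c_\lambda$ is small enough, Proposition 5.1 with $\varepsilon=c_\lambda m^{-3/4}\log^{-5}m$ contradicts Proposition 5.2. For the frequency in Proposition 5.3 we have $(1+|\xi|)e^{\pi\lambda|\xi|/2}\le C_\lambda m^{10.4\lambda}$. So $\varepsilon=c_\lambda m^{-1/2-11\lambda}$ also gives a contradiction. ∎

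## 6. Analysis of the Algorithm

### 6.1. On Algorithm 1

The features are never formed. Their Gram matrix is $K_{ij}=\kappa(\langle p_i,p_j\rangle)$, where
$$
\kappa(t)=\frac{t+(1-t)\log(1-t)}{t^2}
$$
is extended by continuity at $0$ and $1$. The walk needs only the Gram matrix of its input. With $D=\operatorname{diag}(|z_i|^2)$, step 3 uses
$$
\langle\Phi_j,A^{-1}\Phi_i\rangle=\big[K(\theta I+DK)^{-1}\big]_{ji}.
$$
The split in step 1 can be computed from the Gram matrix of the $x_i$. The whole algorithm therefore takes $d\cdot\operatorname{poly}(m)$ operations, treating real arithmetic, logarithms and eigendecompositions as exact. This cost is paid once per marginal, since the output serves all $\nu$ and all $\lambda$.

### 6.2. Comparison with Naive Sampling

For $\lambda>2/\pi$, accuracy $\varepsilon$ takes about $\varepsilon^{-4/3}$ optimized points per marginal, against $\varepsilon^{-2}$ samples. Up to logarithms, $m$ optimized points do the work of $m^{3/2}$ samples. The gain concerns the size of the discrete problem. Algorithm 1 reads about $m^2$ samples, so there is no conflict with statistical lower bounds.

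The points have to be moved, and moving them to minimize $W_2$ does not suffice.

**Proposition 6.1.** *Fix $\lambda>0$.*

1. *Let $\mu$ be uniform on the standard basis of $\mathbb R^{2m}$. Every $\mu_m\in\mathcal P_m(B)$ with atoms in the support of $\mu$ has $\Delta_\lambda(\mu,\mu_m)\ge c_\lambda m^{-1/2}$.*
2. *Let $\mu$ be uniform on $B$ with $d=\lceil\log12m\rceil$, and let $\mu_m$ minimize $W_2(\mu,\cdot)$ over $\mathcal P_m(B)$. Then $\Delta^{\rm val}_\lambda(\mu,\mu_m)\ge1/20$ and $\Delta^{\rm plan}_\lambda(\mu,\mu_m)\ge c_\lambda\log^{-2}m$.*

The first part covers every method that selects and reweights samples. The second concerns the unregularized quadratic version of the marginal objective of Wang et al. (2021).

## 7. Conclusion

For quadratic EOT on the unit ball, optimized locations improve on Monte Carlo by a power of $m$, uniformly in the dimension, at every fixed regularization. The optimal exponent is $3/4$ for $\lambda>2/\pi$ and $1/2+\Theta(\lambda)$ as $\lambda\to0$. Its exact value for $\lambda<2/\pi$ remains open. Our constants also grow very quickly as $\lambda\to0$, so we claim no practical gain at small regularization.

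## A. Proof of Proposition 3.1

Write $\|\cdot\|=\|\cdot\|_\tau$. Constants depend only on $\lambda$ and $\tau$, unless a subscript shows otherwise. For $y\in B$ and $h\in\mathbb R^d$,
$$
\|e^{\langle\cdot,y\rangle/\lambda}\|\le e^{2/\lambda},\qquad\|\langle\cdot,h\rangle\|\le e^{2+\tau}|h|.\tag{6}
$$
The second bound follows, for unit $h$, from $t=\frac1{2\pi}\int_0^{2\pi}e^{-is}\exp(e^{is}t)\,ds$.

Let $r$ be an integer to be chosen, and let $P$ project onto the leading $\min(r,d)$ eigenvectors of $\int yy^Tdg$. Put $u_0(x)=u(Px)$ and $u_1=u-u_0$. The norm of $u_1$ need not be small, but we show that the norms of its powers decay quickly.

**Powers of $1/u_0$.** Fix $\tau'\in(\tau,\pi\lambda/2)$. For $z=x+ix'$ with $x,x'\in\operatorname{ran}P$ and $|x'|\le\tau'$,
$$
\operatorname{Re}u(z)\ge\cos(\tau'/\lambda)\,e^{-|x|/\lambda}.
$$
So $w(z)=e^{-\langle z,z\rangle}/u(z)$ is holomorphic near this tube, and $|w(z)|\le K_0e^{-|x|^2/2}$ with $K_0$ independent of $r$. For $j\ge1$, shifting the contour bounds the Fourier transform of $w^j$ on $\operatorname{ran}P$ by $C_rK_0^je^{-\tau'|\xi|}$. Fourier inversion then gives $\|w^j\circ P\|\le C_rK_0^j$.

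Let $G$ be a standard Gaussian vector in $\operatorname{ran}P$. Then $e^{j|Px|^2}=\mathbb Ee^{\sqrt{2j}\langle G,x\rangle}$, and this function has norm at most
$$
\mathbb Ee^{2\sqrt{2j}|G|}\le e^{8j}\,\mathbb Ee^{|G|^2/4}\le2^{r/2}e^{8j}.
$$
Multiplying the two bounds gives
$$
\|u_0^{-j}\|\le C_rK_1^j\quad(j\ge1),\qquad\text{where }K_1=e^8K_0\text{ does not depend on }r.\tag{7}
$$

**Powers of $u_1$.** With $y^\perp=y-Py$,
$$
u_1(x)=\frac1\lambda\int\!\!\int_0^1\langle x,y^\perp\rangle\,e^{\langle x,Py+sy^\perp\rangle/\lambda}\,ds\,dg(y).
$$
Let $Y_1,\dots,Y_k$ be independent copies of $y^\perp$ under $g$. Let $S=\sum_j\epsilon_jY_j$ with independent uniform signs. The polarization identity reads
$$
\prod_{j=1}^k\langle x,Y_j\rangle=\frac1{k!}\,\mathbb E_\epsilon\big[\epsilon_1\cdots\epsilon_k\langle x,S\rangle^k\big].
$$
Together with (6), it gives $\|u_1^k\|\le C^k\,\mathbb E|S|^k/k!$.

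The second moment matrix of $Y_1$ has trace at most $1$ and operator norm at most $1/r$. Thus $\mathbb E\langle Y_1,Y_2\rangle^2\le1/r$. Since $|S|^2\le k+\sum_{i\ne j}|\langle Y_i,Y_j\rangle|$, Markov's inequality gives $\mathbb P(|S|^2>2k)\le k/\sqrt r$. Also $|S|\le k$ always. For $r=k^{2k+2}$ we get $\mathbb E|S|^k\le(2k)^{k/2}+1$, and hence
$$
\|u_1^k\|\le(C/\sqrt k)^k .
$$
Choose $k$ with $C/\sqrt k\le1/(2K_1)$. This fixes $r$ in terms of $\lambda$ and $\tau$. Since $\|u_1\|\le2e^{2/\lambda}$, submultiplicativity gives $\|u_1^j\|\lesssim(2K_1)^{-j}$ for all $j\ge0$.

**Summation.** By (7), the series $\sum_{j\ge0}(-u_1)^ju_0^{-j-1}$ converges absolutely in $\|\cdot\|$, and the sum of the norms is $O(1)$. Its sum is $1/u$. Finally,
$$
\log u(x)=\frac1\lambda\int_0^1\!\!\int\frac{\langle x,y\rangle\,e^{s\langle x,y\rangle/\lambda}}{u(sx)}\,dg(y)\,ds.
$$
The substitution $x\mapsto sx$ does not increase the norm for $s\in[0,1]$, so $\|\log u\|\lesssim1$. ∎

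## B. Proof of Proposition 3.2

We use contraction in the Hilbert metric, as in Deligiannidis et al. (2024). Let $(a,b,q)$ solve (1) for $(\mu,\nu)$, and let $(a',b',q')$ solve it for $(\mu_m,\nu')$.

The function $a'/a'(0)$ has the form of $u$ in Proposition 3.1. For $y\in B$, the function
$$
\varphi_y(x)=e^{\langle x,y\rangle/\lambda}\,a'(0)/a'(x)
$$
therefore has $\|\varphi_y\|_\tau\lesssim1$, and takes values in $[e^{-2/\lambda},e^{2/\lambda}]$. Moreover $q'(x,y)=\varphi_y(x)/\int\varphi_y\,d\mu_m$. Hence $q'\le e^{4/\lambda}$ and $\|q'(\cdot,y)\|_\tau\lesssim1$. The same bounds hold in the other variable, and for $q$.

Put $\tilde b(y)=\int e^{\langle x,y\rangle/\lambda}a'(x)^{-1}d\mu(x)$. The hypothesis applied to $\varphi_y$ gives $|\log(\tilde b/b')|\lesssim\varepsilon$ on $B$.

A positive kernel with cross-ratios at most $e^{\Delta}$ contracts the oscillation of logarithms of ratios by the factor $\tanh(\Delta/4)$ (Birkhoff, 1957). Here $\Delta=4/\lambda$, so
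$$
\operatorname{osc}\log(b/b')\le\operatorname{osc}\log(b/\tilde b)+C\varepsilon\le\tanh(1/\lambda)\operatorname{osc}\log(a/a')+C\varepsilon .
$$
The same inequality holds with the roles of $a$ and $b$ exchanged. Both oscillations are therefore $O(\varepsilon)$.

The ratio $b(y)/\tilde b(y)$ is a weighted average of $a'/a$. It follows that
$$
\Big|\log\frac{a(x)b(y)}{a'(x)b'(y)}\Big|\lesssim\varepsilon\quad\text{on }B\times B.\tag{8}
$$
Since $q$ and $q'$ are bounded, this gives $\sup|q-q'|\lesssim\varepsilon$.

For the value, use (8) to replace $(a,b)$ by $(a',b')$ in (2). Then replace $(\mu,\nu)$ by $(\mu_m,\nu')$. The second replacement costs $O(\varepsilon)$, by the hypothesis on second moments and the bound on $\log u$ in Proposition 3.1.

For $\langle c,\gamma_\lambda\rangle$, the second moments are again controlled, and it remains to treat $\iint\langle x,y\rangle\,q\,d\mu\,d\nu$. Replace $q$ by $q'$, then $\mu$ by $\mu_m$, then $\nu$ by $\nu'$. Each step costs $O(\varepsilon)$, because $\langle x,y\rangle q'(x,y)$ has bounded norm in each variable. ∎

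## C. Proof of Theorem 4.1

All constants in this appendix are absolute. Put $W(\zeta)=(1+|\zeta|)^4e^{|\operatorname{Re}\zeta|}$. The theorem is trivial for bounded $m$, so we assume that $m$ is large.

### C.1. A Chaining Bound

The following argument is in the style of Rudelson (1999) and Guédon & Rudelson (2007).

**Lemma C.1.** *Let $n\ge2$ and let $\eta\in\mathbb R^n$ be subgaussian. Let $T\ni0$ be a subset of the unit ball of a real Hilbert space, and let $h_1,\dots,h_{4n}$ lie in that ball. Suppose $F:T\to\mathbb C^n$ satisfies $F(0)=0$ and*
$$
|F(t)-F(t')|\le\Lambda\max_j|\langle h_j,t-t'\rangle|.
$$
*Then, for every $s\ge0$, with probability at least $1-4e^{-s^2}$,*
$$
\sup_{t\in T}|\langle\eta,F(t)\rangle|\lesssim\Lambda\,(\log^{3/2}n+s).
$$

*Proof.* Let $\mathcal N(\delta)$ be the covering number of the unit ball in the seminorm $\max_j|\langle h_j,\cdot\rangle|$. For $\delta\le1$,
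$$
\log\mathcal N(\delta)\lesssim\min\{\delta^{-2}\log n,\ n\log(3/\delta)\}.
$$
The first bound is the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). The second is the volume bound in the span of the $h_j$. Splitting at $\delta=1/n$ gives $\int_0^1\sqrt{\log\mathcal N(\delta)}\,d\delta\lesssim\log^{3/2}n$. Now apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) to the real and imaginary parts. ∎

### C.2. One Round: Random Estimates

Condition on the points $x_1,\dots,x_n$ at the start of a round, and put $L=\log n$. By step 1,
$$
\operatorname{rank}P\le\sqrt n,\qquad\sum_iz_iz_i^T\preceq\theta I.\tag{9}
$$
By step 2, $\sum_i\eta_i=0$. Moreover $\eta$, $\sum_i\eta_i\Phi_i$, $\sum_i\eta_i|x_i|^2$ and $M$ are all subgaussian, the last in the Hilbert–Schmidt inner product. The operator $A$ does not depend on $\eta$. Define
$$
N=\sum_i\eta_i|z_i|^2\,\Phi_i\otimes\Phi_i,\qquad
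r_i(\zeta)=e^{\langle\zeta,p_i\rangle}\big(e^{\langle\zeta,z_i\rangle}-1-\langle\zeta,z_i\rangle\big).
$$
With probability $1-O(n^{-2})$, the following hold for all $\zeta\in\mathbb C^d$:
$$
\begin{aligned}
&\text{(a)}\quad\Big|\sum_i\eta_ie^{\langle\zeta,x_i\rangle}\Big|\lesssim W(\zeta)\,L^{3/2}n^{1/2},\\
&\text{(b)}\quad\Big|\sum_i\eta_ir_i(\zeta)\Big|\lesssim W(\zeta)\,L^{3/2}n^{1/4},\\
&\text{(c)}\quad\Big|\sum_i\eta_ie^{\langle\zeta,p_i\rangle}\Big|\lesssim W(\zeta)\,e^{|\operatorname{Im}\zeta|}\,n^{1/4},\\
&\text{(d)}\quad\|MA^{-1/2}\|_{\rm op}\lesssim L^{3/2},\qquad\|N\|_{\rm op}\lesssim L^{3/2}n^{1/2},\\
&\text{(e)}\quad\max_i|\langle z_i,MA^{-1}\Phi_i\rangle|\lesssim L^{1/2}/\theta,\qquad\Big|\sum_i\eta_i|x_i|^2\Big|\lesssim L^{1/2}.
\end{aligned}
$$

For (a)–(c), we work on the convex sets
$$
T_{R_1,R}=\{\zeta:|\operatorname{Re}\zeta|\le R_1,\ |\zeta|\le R\},\qquad1\le R_1\le R\text{ integers},
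$$
with deviation parameter $s=R+\sqrt{2L}$. The failure probabilities sum to $O(n^{-2})$. Lemma C.1 is applied in the variable $\zeta/R\in\mathbb R^{2d}$. The justifications are as follows.

**(a)** Take $F_i=e^{\langle\zeta,x_i\rangle}-1$. Then $\Lambda\lesssim Re^{R_1}\sqrt n$.

**(b)** View $r_i$ as a function of the two numbers $\langle\zeta,p_i\rangle$ and $\langle\zeta,z_i\rangle$. The segment from $p_i$ to $x_i$ lies in $B$. By Taylor's formula, both partial derivatives are therefore at most $Re^{R_1}|\langle\zeta,z_i\rangle|$ in modulus. By (9), the vector of these bounds has Euclidean norm at most $R^2e^{R_1}\sqrt\theta$. Integrating along segments in $T_{R_1,R}$ gives $\Lambda\lesssim R^3e^{R_1}n^{1/4}$.

**(c)** The sum equals $\langle\omega_{P\zeta},\sum_i\eta_i\Phi_i\rangle$, and it vanishes at $\zeta=0$. On $|\zeta|\le R$, the map $\zeta\mapsto\omega_\zeta$ is $(3+R)e^R$-Lipschitz. The vector $P\zeta$ ranges over a space of real dimension at most $2\sqrt n$. Dudley's bound with volume estimates gives $CR^2e^R(n^{1/4}+s)$. Finally, $|\zeta|\le|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$.

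**(d)** For the first bound take $F_i(t,h)=\langle z_i,t\rangle\langle A^{-1/2}\Phi_i,h\rangle$, with $(t,h)$ in the unit ball. By the definition of $A$ and by (9),
$$
\sum_i|z_i|^2\langle A^{-1/2}\Phi_i,h\rangle^2\le1,\qquad\sum_i\langle z_i,t\rangle^2\le\theta .
$$
Consequently,
$$
|F(t,h)-F(t',h')|\le\max_{i:\,z_i\ne0}\Big|\Big\langle\frac{z_i}{|z_i|},t-t'\Big\rangle\Big|+\max_i\big|\langle\sqrt\theta A^{-1/2}\Phi_i,h-h'\rangle\big|.
$$
Since $A\succeq\theta I$, all the test vectors have norm at most one, so $\Lambda=2$. For $N$, take $F_i(h)=|z_i|^2\langle\Phi_i,h\rangle^2$ and $\Lambda=2\sqrt n$.

**(e)** The first quantity pairs $M$ with the fixed tensor $z_i\otimes A^{-1}\Phi_i$, which has norm at most $1/\theta$. Both bounds follow from subgaussian tails and a union bound.

### C.3. One Round: The Shift

Assume (a)–(e). By (d), $|MA^{-1}\Phi_i|^2\lesssim L^3/\theta$. Also,
$$
|z_i-v_i|^2=|z_i|^2\Big(1-2\langle z_i,MA^{-1}\Phi_i\rangle+|z_i|^2|MA^{-1}\Phi_i|^2\Big).
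$$
With (e), this shows that the displacement $\delta_i=x_i'-x_i$ has the form
$$
\delta_i=-v_i+t_i(z_i-v_i),\qquad|t_i|\lesssim L^3/\theta .
$$
Since $\sum_i|z_i|^4\,\Phi_i\otimes\Phi_i\preceq A$, we have $\sum_i|\langle\zeta,v_i\rangle|^2\le\|MA^{-1/2}\|_{\rm op}^2|\zeta|^2$. Combining this with (9) and (d) gives
$$
\Big(\sum_i|\langle\zeta,\delta_i+v_i\rangle|^2\Big)^{1/2}\lesssim L^3n^{-1/4}|\zeta|,\qquad
\Big(\sum_i|\langle\zeta,\delta_i\rangle|^2\Big)^{1/2}\lesssim L^{3/2}|\zeta|.\tag{10}
$$

The round changes the integral of $e^{\langle\zeta,\cdot\rangle}$ by $\mathcal E(\zeta)/n$, where
$$
\mathcal E(\zeta)=\sum_i\eta_ie^{\langle\zeta,x_i\rangle}+\sum_i(1+\eta_i)\big(e^{\langle\zeta,x_i'\rangle}-e^{\langle\zeta,x_i\rangle}\big).
$$
For $x,x'\in B$ we have $|e^{\langle\zeta,x\rangle}-e^{\langle\zeta,x'\rangle}|\le e^{|\operatorname{Re}\zeta|}|\langle\zeta,x-x'\rangle|$. So (a), (10) and the Cauchy–Schwarz inequality give
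$$
|\mathcal E(\zeta)|\lesssim W(\zeta)\,L^{3/2}n^{1/2}.\tag{11}
$$

For the finer bound, write the increment as $\langle\zeta,\delta_i\rangle\int_0^1e^{\langle\zeta,x_i+s\delta_i\rangle}ds$ and compare the integrand with $e^{\langle\zeta,p_i\rangle}$. This gives
$$
e^{\langle\zeta,x_i'\rangle}-e^{\langle\zeta,x_i\rangle}=-\langle\zeta,v_i\rangle e^{\langle\zeta,p_i\rangle}+\tilde r_i,
$$
where
$$
|\tilde r_i|\le e^{|\operatorname{Re}\zeta|}\Big(|\langle\zeta,\delta_i+v_i\rangle|+|\langle\zeta,\delta_i\rangle|\,|\langle\zeta,z_i\rangle|+|\langle\zeta,\delta_i\rangle|^2\Big).
$$
By (9), (10) and Cauchy–Schwarz, $\sum_i|\tilde r_i|\lesssim W(\zeta)L^3n^{1/4}$.

Next, $\sum_i(1+\eta_i)\,v_i\otimes\Phi_i=MA^{-1}(A-\theta I+N)$. Using (4), the terms linear in $z_i$ and $v_i$ combine into
$$
\sum_i\big(\eta_i\langle\zeta,z_i\rangle-(1+\eta_i)\langle\zeta,v_i\rangle\big)e^{\langle\zeta,p_i\rangle}=\big\langle\zeta,\ MA^{-1}(\theta I-N)\,\omega_\zeta\big\rangle .
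$$
Thus
$$
\mathcal E(\zeta)=\sum_i\eta_ie^{\langle\zeta,p_i\rangle}+\sum_i\eta_ir_i(\zeta)+\sum_i(1+\eta_i)\tilde r_i+\big\langle\zeta,\ MA^{-1}(\theta I-N)\,\omega_\zeta\big\rangle .
$$
By (d),
$$
\|MA^{-1}(\theta I-N)\|_{\rm op}\le\|MA^{-1/2}\|_{\rm op}\,\theta^{-1/2}(\theta+\|N\|_{\rm op})\lesssim L^3n^{1/4}.
$$
Together with (b), (c) and (4), this yields
$$
|\mathcal E(\zeta)|\lesssim W(\zeta)\,e^{|\operatorname{Im}\zeta|}L^3n^{1/4}.\tag{12}
$$
Finally, $|x_i'|=|x_i|$, so by (e) the round changes the second moment by $O(L^{1/2}/n)$.

### C.4. All Rounds

Divide (11) and (12) by $n$, and sum each over $n=2m,4m,\dots$. Both sums are dominated by their first terms, up to a constant. The same holds for the second moments. This proves the bounds of the theorem with $\mu$ replaced by the initial empirical measure $\bar\mu$, with probability $1-O(m^{-2})$.

The initial sample has between $m^2$ and $2m^2$ points. Symmetrization and Lemma C.1, applied as in (a), give
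$$
\mathbb E\sup_{\zeta\in T_{R_1,R}}\Big|\int e^{\langle\zeta,x\rangle}d(\mu-\bar\mu)\Big|\lesssim Re^{R_1}\,\frac{\log^{3/2}m}{m}.
$$
Since $\sum_{1\le R_1\le R}R^{-3}<\infty$, it follows that
$$
\mathbb E\sup_{\zeta\in\mathbb C^d}\frac1{W(\zeta)}\Big|\int e^{\langle\zeta,x\rangle}d(\mu-\bar\mu)\Big|\lesssim\frac{\log^{3/2}m}m .
$$
Also $\mathbb E\big|\int|x|^2d(\mu-\bar\mu)\big|\le1/m$. By Markov's inequality, these errors are within the claimed bounds with probability $1-O(m^{-1/4})$. ∎

## D. Proofs of the Lower Bounds

### D.1. Proof of Proposition 5.1

Constants here depend on $\lambda$. Fix a unit vector $h$. For $t\in\mathbb R$ put
$$
a_t(x)=\cosh\frac{\langle h,x\rangle-t}\lambda,\qquad
p_t(\pm h\,|\,x)=\frac{e^{\pm(\langle h,x\rangle-t)/\lambda}}{2a_t(x)},\qquad
F(t)=\lambda\int\log a_t\,d\sigma .
$$
For $\alpha\in\mathcal P(B)$, let $\nu_\alpha$ be the second marginal of $\alpha(dx)\,p_t(dy|x)$. Then $a=a_t$ and $b(\pm h)=2\nu_\alpha(\pm h)e^{\pm t/\lambda}$ solve (1) for $(\alpha,\nu_\alpha)$. In particular, $q_{\alpha,\nu_\alpha}(x,y)\,\nu_\alpha(dy)=p_t(dy|x)$ for every $x\in B$.

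For the plan, take $\nu=\nu_{\mu_m}$. Comparing the second marginals of $q_{\mu_m,\nu}\,\mu\otimes\nu$ and $q_{\mu,\nu}\,\mu\otimes\nu$ gives
$$
\Delta_\lambda^{\rm plan}\ge\sum_\pm\Big|\int p_t(\pm h|x)\,d\sigma(x)\Big|=|F'(t)|.\tag{13}
$$

For the value, weak duality gives, for every $\alpha'\in\mathcal P(B)$,
$$
\mathrm{OT}_\lambda(\alpha',\nu_\alpha)\ge\mathrm{OT}_\lambda(\alpha,\nu_\alpha)+\int\big(\tfrac12|x|^2-\lambda\log a_t\big)\,d(\alpha'-\alpha).
$$
Taking $(\alpha,\alpha')=(\mu,\mu_m)$ and then $(\mu_m,\mu)$, we obtain
$$
\Delta_\lambda^{\rm val}\ge|F(t)-F_0|,\qquad F_0=\tfrac12\int|x|^2d\sigma.\tag{14}
$$

Since $\sigma$ has total mass zero, $|F'(t)|\lesssim e^{-2(|t|-1)/\lambda}$. Let $T=1+\frac\lambda2\log(1/\varepsilon)$. The region $|t|>T$ contributes $O(\varepsilon)$ to $\int F'(t)e^{i\omega t}dt$. On $[-T,T]$, use (13) directly, or use (14) after integrating by parts. In both cases,
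$$
\Big|\int_{\mathbb R}F'(t)e^{i\omega t}dt\Big|\lesssim(1+|\omega|)\,\varepsilon\log(1/\varepsilon).
$$
The function $F''$ is the convolution of the image of $\sigma$ under $\langle h,\cdot\rangle$ with $\lambda^{-1}\cosh^{-2}(\cdot/\lambda)$. This kernel has Fourier transform $\pi\lambda\omega/\sinh(\pi\lambda\omega/2)$. Hence
$$
|\hat\sigma(\omega h)|=\frac{|\sinh(\pi\lambda\omega/2)|}{\pi\lambda}\,\Big|\int_{\mathbb R}F'(t)e^{i\omega t}dt\Big|,
$$
which proves the first claim.

All derivatives of $\omega\mapsto\hat\sigma(\omega h)$ are bounded by $2$. Its Taylor polynomial of degree $\ell=\lceil\log(1/\varepsilon)\rceil+4$ at $0$ is therefore within $O(\varepsilon)$ of it on $[-1,1]$. So this polynomial is $O(\varepsilon\ell)$ there. Bernstein's inequality on nested intervals bounds its $k$-th derivative at $0$ by $O(\varepsilon\ell^{k+1})$ for $k\le4$. That derivative is $i^k\int\langle h,x\rangle^kd\sigma$. ∎

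### D.2. Proof of Proposition 5.2

Let $\|\cdot\|_*$ denote the nuclear norm. We first find a matrix that is far from all sparse matrices, in the spirit of matrix rigidity (Valiant, 1977).

**Lemma D.1.** *There is $\delta>0$ such that, for all large $r$, some nonnegative $r\times r$ matrix $U$ with total sum one satisfies $\|U-S\|_*\gtrsim r^{-1/2}$ for every matrix $S$ with at most $\delta r^2$ nonzero entries.*

*Proof.* Let $H$ have independent uniform $\pm1$ entries. Fix a set $\Omega$ of at most $r^2/2$ positions. Let $f_\Omega(H)$ be the nuclear distance from $H$ to the matrices supported in $\Omega$. This function is convex and $\sqrt r$-Lipschitz for the Frobenius norm.

Let $H'$ be $H$ with the entries in $\Omega$ set to zero. By duality, $f_\Omega(H)\ge r^2/(2\|H'\|_{\rm op})$. Since $\mathbb E\|H'\|_{\rm op}\le\mathbb E\|H\|_{\rm op}\lesssim\sqrt r$, the median of $f_\Omega$ is at least $2c_1r^{3/2}$ for an absolute $c_1>0$.

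A convex $\Lambda$-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-t^2/(16\Lambda^2)}$ (Talagrand, 1995). Thus
$$
\mathbb P\big(f_\Omega(H)\le c_1r^{3/2}\big)\le4e^{-c_1^2r^2/16}.
$$
There are at most $(e/\delta)^{\delta r^2}$ sets of size at most $\delta r^2$. For small $\delta$ and large $r$, some $H$ therefore has $f_\Omega(H)>c_1r^{3/2}$ for all of them.

Adding $2$ to every entry of $H$ changes these distances by at most $2r$. Dividing by the total sum, which lies in $[r^2,3r^2]$, gives $U$. ∎

Take $r=\lceil C_0\sqrt m\rceil$, with $C_0$ large enough that the lemma applies and $16m\le\delta r^2$. Let $d=2r$ and
$$
\mu=\sum_{j,l}U_{jl}\,\delta_{(e_j,e_l)/\sqrt2}.
$$
Let $\mu_m\in\mathcal P_m(B)$ and $\varepsilon=D_4(\sigma)$. By polarization, a product of at most four linear forms of bounded norm has $\sigma$-integral $O(\varepsilon)$.

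Write $\sqrt2\,x=(y,z)\in\mathbb R^r\times\mathbb R^r$. Let $\chi(t)=3t^2-2t^3$, applied coordinatewise. For a matrix $V$ with $\|V\|_{\rm op}\le1$, define
$$
\begin{aligned}
Q(x)&=\sum_j\big(y_j^2(1-y_j)^2+z_j^2(1-z_j)^2\big),\\
f_V(x)&=y^TV\chi(z)+\chi(y)^TVz-y^TVz .
\end{aligned}
$$
Every row and column of $V$ has norm at most one. Expanding along them, both polynomials are sums of $O(r)$ products of the kind above. Since $Q$ vanishes on the support of $\mu$,
$$
\int Q\,d\mu_m\lesssim r\varepsilon,\qquad\Big|\int f_V\,d\sigma\Big|\lesssim r\varepsilon.\tag{15}
$$

Let $\bar t=\mathbf 1\{t>1/2\}$, again applied coordinatewise. For $|t|\le\sqrt2$,
$$
|t-\bar t|^2+|\chi(t)-\bar t|\lesssim t^2(1-t)^2.
$$
We also have the identity
$$
f_V-\bar y^TV\bar z=y^TV(\chi(z)-\bar z)+(\chi(y)-\bar y)^TVz-(y-\bar y)^TV(z-\bar z).
$$
Bounding Euclidean norms by $\ell^1$ norms in the first two terms, we get $|f_V-\bar y^TV\bar z|\lesssim Q$ on $B$.

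Put $S=\int\bar y\bar z^T\,d\mu_m$. Since $|y|^2+|z|^2\le2$, the vectors $\bar y$ and $\bar z$ together have at most eight nonzero entries. So $S$ has at most $16m$ nonzero entries. Moreover, $\int f_V\,d\mu=\langle V,U\rangle$. By (15) and the positivity of $\mu_m$, we obtain $|\langle V,U-S\rangle|\lesssim r\varepsilon$. Taking the supremum over $V$ gives
$$
r^{-1/2}\lesssim\|U-S\|_*\lesssim r\varepsilon .
$$
Hence $\varepsilon\gtrsim r^{-3/2}\gtrsim m^{-3/4}$. ∎

### D.3. Proof of Proposition 5.3

Let $\xi\sim N(0,s^2I)$ with $s=e\sqrt d$. For every $x'\in\mathbb R^d$,
$$
\int e^{-s^2|x-x'|^2/2}d\mu(x)\le(2/s^2)^{d/2}\,\Gamma(d/2+1)\le(d/s^2)^{d/2}=e^{-d}.
$$
The squared weights of $\mu_m$ sum to at least $1/m$. Therefore
$$
\mathbb E|\hat\sigma(\xi)|^2=\iint e^{-s^2|x-x'|^2/2}\,d\sigma(x)\,d\sigma(x')\ge\frac1m-2e^{-d}.
$$
Gaussian concentration gives $\mathbb P\big(|\xi|>e(1+\sqrt2)d\big)\le e^{-d}$, and $e(1+\sqrt2)<6.6$. Since $|\hat\sigma|^2\le4$, the maximum of $|\hat\sigma|^2$ on $|\xi|\le6.6\,d$ is at least $1/m-6e^{-d}\ge1/(2m)$. ∎

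### D.4. Proof of Proposition 6.1

For the first part, let $h$ be the normalized sum of $m$ basis vectors that $\mu_m$ does not use. The image of $\sigma$ under $\langle h,\cdot\rangle$ is $\frac12(\delta_{1/\sqrt m}-\delta_0)$, and $F_0=0$. Both $|F(-1)|$ and $|F'(-1)|$ are at least $c_\lambda m^{-1/2}$. Now apply (13) and (14).

For the second part, the atoms of a minimizer are the centroids of their cells. Hence $\int|x|^2d\sigma=W_2^2(\mu,\mu_m)$. The balls of radius $1/e$ around the atoms have total $\mu$-mass at most $me^{-d}\le1/12$. So
$$
\int|x|^2d\sigma\ge\tfrac{11}{12}e^{-2}>\tfrac1{10}.
$$
The target $\nu=\delta_0$ gives $\Delta_\lambda^{\rm val}\ge1/20$. Some coordinate has second moment error at least $1/(10d)$, so $D_4(\sigma)\ge1/(10d)$. Proposition 5.1 then gives $\Delta_\lambda^{\rm plan}\ge c_\lambda\log^{-2}m$. ∎
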